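# Non-Expansion Has a Price: A Tight Regret Trade-off for Soft-Greedy Operators in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Resmax and mellowmax are recommended partly because they are non-expansions, which makes them safe inside a Bellman update. We ask what this property costs when the same operator is used to explore. We study unit-variance Gaussian bandits with $A$ actions and means in $(0,1)$, where the agent applies a fixed schedule of symmetric soft-greedy policies to its sample averages. Suppose the operators are non-expansions and the worst-case regret is sublinear. We prove that the regret on *any one* instance with a unique best action, multiplied by the worst-case regret, is at least an absolute constant times $AT$ for all large horizons $T$. Resmax matches this bound up to an absolute constant, for instance regret ranging from polylogarithmic to $\sqrt{AT}$. Neither $\varepsilon$-greedy nor, with at least three actions and a nonincreasing temperature, mellowmax matches it. We also locate how much expansion removes the trade-off. With Lipschitz constants $1+\kappa_t$ and $\sqrt t\,\kappa_t$ monotone, logarithmic instance regret and $O(\sqrt T)$ worst-case regret can hold together exactly when $\sqrt t\,\kappa_t\to\infty$.

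## 1 Introduction

A soft-greedy policy is often given two jobs. It selects actions, and its expected action-value is the target of a Bellman update. For the second job, the standard requirement is that this expected value be a *non-expansion* in the max norm (Littman & Szepesvári, 1996). Softmax fails the requirement, which led to mellowmax (Asadi & Littman, 2017). Miahi et al. (2023) proved that resmax meets it. They also showed that raising the action gap in resmax to a power above one loses the property, and took this as support for their design. They left schedules for its exploration parameter to future work.

This treats non-expansion as a condition on the second job alone, but it also constrains the first. A non-expansion cannot spend less on exploration when the best action is obvious than when the actions are nearly tied. It is then natural to ask how much regret the constraint causes, and which non-expansion explores best.

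Earlier regret analyses do not address this question. Unrestricted algorithms can have logarithmic regret on each instance together with the minimax rate $\sqrt{AT}$ (Ménard & Garivier, 2017; Lattimore, 2018). Cesa-Bianchi et al. (2017) showed that softmax is suboptimal under monotone schedules, by an argument specific to softmax. Resmax is a form of inverse gap weighting (Abe & Long, 1999). The general guarantee of Foster & Rakhlin (2020) for that scheme has order $A\sqrt{T\log T}$ when specialized to unstructured means. Foster et al. (2021) obtained gap-dependent bounds by adding confidence sets and a data-dependent exploration parameter. The result closest in form to ours is by Hadiji & Stoltz (2023), who showed that instance and worst-case regret rates must multiply to order at least $T$ when the range of the rewards is unknown. In our setting the noise distribution is known, and the obstruction comes from the operator.

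In this work, we answer the question for Gaussian bandits, up to absolute constants. We prove one lower bound for all fixed schedules of symmetric non-expansions with sublinear worst-case regret, and show that unmodified resmax attains it. One consequence is that resmax on sample averages has worst-case regret $O(\sqrt{AT})$. As far as we know, this is the first such bound for inverse gap weighting without a logarithmic factor. We then show that a vanishing amount of expansion removes the trade-off, and identify the critical rate. Appendix A separates resmax from $\varepsilon$-greedy and mellowmax.

**Remark:** The lower bound concerns operators that are scheduled in advance and applied to sample averages. Some such restriction is necessary. Every fixed mixture of actions defines a non-expansion, so an agent that chooses its operator from the history can imitate any algorithm. Our regret guarantees are for bandits, and we make no claim about exploration across states.

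## 2 Background

There are $A\ge2$ actions. Action $a$ gives independent $\mathcal N(\mu_a,1)$ rewards, where the *instance* $\mu$ lies in $(0,1)^A$. Let $\Delta_a\doteq\max_b\mu_b-\mu_a$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. We draw all rewards in advance, independently of the agent's randomization, and call them the *reward table*. The average of the first $n$ rewards of $a$ is $x_{a,n}$.

The agent starts with one reward from each action. Before round $t=1,2,\dots$, it has seen $N_t(a)$ rewards of $a$. Its action-values and max action gaps are
$$q_t(a)\doteq x_{a,N_t(a)},\qquad \delta_t(a)\doteq\max_b q_t(b)-q_t(a).$$
A *rule* is a sequence of measurable policies $\pi_t(\cdot\mid q)$, $q\in\mathbb R^A$, fixed in advance. The agent draws $a_t$ from $\pi_t(\cdot\mid q_t)$, which we abbreviate to $\pi_t(\cdot)$. The rule is *symmetric* if permuting the action-values permutes the probabilities. Its instance regret and worst-case regret are
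$$R_T(\mu)\doteq\mathbb E\sum_{t=1}^T\Delta_{a_t},\qquad W_T\doteq\sup_{\mu\in(0,1)^A}R_T(\mu).$$

For $T\ge A-1$, every algorithm has regret at least $\sqrt{(A-1)T}/27$ on some unit-variance Gaussian bandit with means in $[0,1]$ (Lattimore & Szepesvári, 2020, Theorem 15.2). Regret is continuous in $\mu$, and the initial rewards cost at most $A$. Hence
$$W_T\ge\sqrt{(A-1)T}/27-A. \tag{1}$$

The *operator* of $\pi_t$ is $V_t(q)\doteq\sum_a\pi_t(a\mid q)q(a)$. The rule has *expansion at most* $\kappa_t\ge0$ if
$$|V_t(q)-V_t(q')|\le(1+\kappa_t)\|q-q'\|_\infty\quad\text{for all }t,q,q'.$$
We write $K_T\doteq\sum_{t\le T}\kappa_t$. A rule made of non-expansions has $K_T=0$.

Resmax with schedule $\eta_t>0$ gives each non-greedy action the probability
$$\pi_t(a)=\frac1{A+\delta_t(a)/\eta_t},$$
and shares the remainder equally among the greedy actions. It is symmetric and its operators are non-expansions (Miahi et al., 2023, Property 5.1).

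Throughout, $C$ is an absolute constant that may change between occurrences, $x^+\doteq\max\{x,0\}$, and $\|X\|_r\doteq(\mathbb E|X|^r)^{1/r}$. For a random walk $S_j$ with standard normal steps, the maximal inequality for the martingale $e^{2vS_j-2v^2j}$ gives
$$\mathbb P(\exists j: S_j\ge u+vj)\le e^{-2uv},\qquad u,v>0. \tag{2}$$

## 3 Non-Expansion Forces a Trade-off

The argument follows the value that a policy gives up in order to explore,
$$b_t(q)\doteq\max_a q(a)-V_t(q).$$
Note that $b_t(q_t)$ is the conditional expectation of $\delta_t(a_t)$. We first show that the regret on one instance limits this spending near a tie. We then show that small worst-case regret requires large spending near a tie.

### 3.1 An Easy Instance Limits Exploration Near a Tie

*Property* 3.1. If $W_T=o(T)$, then on every instance, almost surely, every action is taken infinitely often and $q_t\to\mu$.

*Proof.* Suppose that with positive probability the agent never sees more than $n$ rewards of action $a$. This event depends on the rewards of $a$ only through the first $n$. Its probability therefore stays positive when $\mu_a$ is raised above all other means, within $(0,1)$. The new instance has linear regret, a contradiction. The strong law of large numbers gives $q_t\to\mu$. $\square$

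*Property* 3.2. Consider a symmetric rule with $W_T=o(T)$ and expansion at most $\kappa_t$. Let $\mu$ have a unique best action, and set
$$m\doteq\min_a\mu_a,\qquad \rho\doteq\Delta_{\min}/4,\qquad \bar b_t\doteq\sup\{b_t(q'):\|q'-m\mathbf 1\|_\infty\le\rho\}.$$
Then
$$\sum_{t\le T}\bar b_t\le3R_T(\mu)+2\Delta_{\max}K_T+O(1).$$

*Proof.* Let action 1 be best. Take $q,q'$ with $\|q-\mu\|_\infty\le\rho$ and $\|q'-m\mathbf 1\|_\infty\le\rho$. Action 1 is greedy for $q$. By symmetry, we may permute $q'$ so that action 1 is also greedy for $q'$, without changing $b_t(q')$. For $a\ne1$,
$$|q(a)-q'(a)|\le\Delta_{\max}-\Delta_{\min}+2\rho=\Delta_{\max}-2\rho\le q(1)-q'(1).$$
Thus $\|q-q'\|_\infty=q(1)-q'(1)\le2\Delta_{\max}$, and
$$b_t(q)\ge q(1)-V_t(q')-(1+\kappa_t)\big(q(1)-q'(1)\big)\ge b_t(q')-2\Delta_{\max}\kappa_t. \tag{3}$$
The gap of each action $a$ under $q$ is at most $\frac32\Delta_a$. It follows that
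$$\bar b_t-2\Delta_{\max}\kappa_t\le\tfrac32\sum_a\pi_t(a\mid q)\Delta_a.$$
By Property 3.1, $\|q_t-\mu\|_\infty\le\rho$ with probability at least $1/2$ for all large $t$. For those $t$, the left side is at most three times the expected regret of round $t$. In the finitely many other rounds we use $\bar b_t\le2\rho$. $\square$

### 3.2 Hard Instances Require Exploration Near a Tie

A change of measure, as in Lai & Robbins (1985), shows that actions need many samples on a tied instance. That is not yet enough, because samples taken while an action is greedy add nothing to $b_t$. The next result shows that many samples must be taken at a substantial gap.

*Property* 3.3. There is an absolute constant $p>0$ with the following property. Consider a rule with $W_T=o(T)$. Let $m\in(0,1)$, let $n\ge2$ be an integer, and suppose $\varepsilon\doteq n^{-1/2}<1-m$. On the instance $m\mathbf 1$, let $D$ be the number of actions $a$ for which at least $n$ rounds $t\le T$ have $a_t=a$ and $\delta_t(a)\ge\varepsilon$. If $\mathbb ED\le pA$, then
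$$W_T\ge p^2e^{-3}\,\frac{T-3n}{\sqrt n}.$$

*Proof.* Call action $a$

- *typical* if $|x_{a,n}-m|\le\varepsilon$;
- *high* if $x_{a,i}\ge m-2\varepsilon$ for all $i\ge n$;
- *low* if $x_{a,i}\le m-3\varepsilon$ for all $2n\le i\le3n$.

An action is typical with probability above $2/3$. Condition on the first $n$ rewards of a typical action, and write $S_i\doteq i(x_{a,i}-m)$, so that $|S_n|\le\sqrt n$.

The action is high if $S_{n+j}-S_n\ge-n\varepsilon-2\varepsilon j$ for all $j$. By Equation 2, this has probability at least $1-e^{-4}>1/2$.

The action is low if $S_{2n}-S_n\le-12\sqrt n$ and $\max_{j\le n}(S_{2n+j}-S_{2n})\le2\sqrt n$. By independence and Kolmogorov's inequality, this has probability at least $p_0\doteq\frac34\mathbb P(\mathcal N(0,1)\le-12)$.

Run the rule forever. If there is a typical action, let $I$ be the first typical action to reach $n$ rewards, which exists by Property 3.1. If $I$ exists and is high, let $J$ be the set of typical low actions other than $I$. Otherwise let $J$ be empty.

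Now condition on the agent's randomization, the first $n$ rewards of every action, and all rewards of the actions that are not typical. This determines $I$, because no other reward is read before $I$ reaches $n$ rewards. The later rewards of the typical actions remain independent $\mathcal N(m,1)$ variables. Therefore
$$\mathbb E|J|\ge\frac{p_0}2\Big(\frac{2A}3-1\Big)\ge\frac{p_0A}{12}=2pA,\qquad p\doteq p_0/24.$$

Suppose $a\in J$ and $N_{T+1}(a)>3n$. Then $a$ was taken in $n$ rounds with $2n\le N_t(a)<3n$. In each of them $I$ already had at least $n$ rewards, so $\delta_t(a)\ge q_t(I)-q_t(a)\ge\varepsilon$. Thus $a$ is counted by $D$.

It follows that the expected number of actions with $N_{T+1}(a)\le3n$ is at least $pA$. So for some $a$, the event $E\doteq\{N_{T+1}(a)\le3n\}$ has probability at least $p$.

Let $\mathbb P'$ be the law after raising this action's mean to $m+\varepsilon$. The event $E$ depends on its rewards only through the first $3n$. The likelihood ratio $d\mathbb P/d\mathbb P'$ of those rewards has second moment $e^{3n\varepsilon^2}=e^3$ under $\mathbb P'$. Cauchy–Schwarz gives $\mathbb P'(E)\ge p^2e^{-3}$. On $E$, the agent loses $\varepsilon$ in at least $T-3n$ rounds. $\square$

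### 3.3 The Lower Bound

**Theorem 3.4.** There is an absolute constant $c>0$ such that the following holds. For every symmetric rule with $W_T=o(T)$ and expansion at most $\kappa_t$, and every instance $\mu$ with a unique best action,
$$\liminf_{T\to\infty}\frac{\big(R_T(\mu)+\Delta_{\max}K_T\big)\,W_T}{AT}\ge c.$$
In particular, if the operators are non-expansions, then $\liminf_T R_T(\mu)W_T/(AT)\ge c$.

*Proof.* Let $M_T\doteq R_T(\mu)+\Delta_{\max}K_T$. By Property 3.1, $M_T\to\infty$. Take $m$, $\rho$ and $\bar b_t$ from Property 3.2, and let $n\doteq\lceil(8M_T/(pA))^2\rceil$. For large $T$,
$$\sum_{t\le T}\bar b_t\le4M_T,\qquad \sqrt n\le\frac{9M_T}{pA},\qquad n^{-1/2}<1-m.$$

Run the rule on $m\mathbf 1$. Let $Y_{\rm in}$ be the sum of $\delta_t(a_t)$ over rounds $t\le T$ with $\|q_t-m\mathbf 1\|_\infty\le\rho$. Then $\mathbb EY_{\rm in}\le4M_T$. Let $Y_{\rm out}$ be the sum over all rounds $t\ge1$ with $\|q_t-m\mathbf 1\|_\infty>\rho$. This variable does not depend on $T$, and it is almost surely finite by Property 3.1.

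Each action counted by $D$ contributes at least $\sqrt n$ to $Y_{\rm in}+Y_{\rm out}$. Hence, by dominated convergence,
$$\mathbb ED\le\frac{4M_T}{\sqrt n}+\mathbb E\min\Big\{A,\frac{Y_{\rm out}}{\sqrt n}\Big\}\le\frac{pA}2+o(1).$$
Property 3.3 therefore applies for large $T$.

**Case 1** ($6n\le T$): Property 3.3 gives $M_TW_T\ge p^3AT/(18e^3)$.

**Case 2** ($6n>T$): Here $M_T\ge pA\sqrt{T/6}/9$, and Equation 1 gives $W_T\ge\sqrt T/28$ for large $T$. The product is again at least an absolute constant times $AT$. $\square$

For non-expansions, polylogarithmic regret on even one such instance thus forces worst-case regret $T/\mathrm{polylog}(T)$. In the other direction, minimax regret forces regret of order $\sqrt{AT}$ on every such instance, however easy. The time at which the bound takes effect may depend on the rule and the instance.

## 4 Resmax Attains the Trade-off

Resmax spends $\pi_t(a)\delta_t(a)\approx\eta_t$ on every action whose gap is well above $A\eta_t$. Its spending is nearly flat in the gaps, so Equation 3 loses little. This section turns that observation into a matching upper bound.

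### 4.1 Regret Comes from Underestimating the Best Action

We state two preliminary results for a class that will also cover Section 5. A *gap rule* gives each non-greedy action probability $f_t(\delta_t(a))$ and shares the remainder equally among the greedy actions, where
$$f_t(\delta)\le\min\Big\{\frac1A,\ \frac6{\sqrt{At}\,\min\{\delta,1\}}\Big\}. \tag{4}$$
Every greedy action then has probability at least $1/A$. Resmax with $\eta_t\le(At)^{-1/2}$ is a gap rule.

Let action 1 be a best action. Its underestimation after $n$ rewards is $z_n\doteq\mu_1-x_{1,n}$, and its underestimation in round $t$ is $Z_t\doteq z_{N_t(1)}$. Let $L_\varepsilon$ be the last $n$ with $z_n>\varepsilon$, or zero if there is none. Equation 2 with $u=n\varepsilon/2$ and $v=\varepsilon/2$ gives
$$\mathbb P(L_\varepsilon\ge n)\le e^{-n\varepsilon^2/2}. \tag{5}$$

We also use a standard waiting-time bound. Condition on the reward table. Let $F_t$ be events determined by the end of round $t$, with probabilities $p_t$ given the earlier rounds. Cut time into segments that end whenever an $F_t$ occurs, and let $\Lambda_i$ be the sum of $p_t$ over the $i$th segment. Within a segment, $\exp(\sum p_t)\mathbf 1\{\text{no occurrence yet}\}$ is a supermartingale, because $e^x(1-x)\le1$. So $\Lambda_i>1+u$ has probability at most $e^{-u}$, and
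$$\mathbb E[\Lambda_i^r\mid\text{reward table}]^{1/r}\le2r,\qquad r\ge1. \tag{6}$$

Call round $t$ *$\theta$-inflated* if $\max_aq_t(a)>\mu_1+\theta$ and $\delta_t(1)>\theta$. In any other round,
$$\delta_t(1)\le Z_t^++\theta. \tag{7}$$

*Property* 4.1. For a gap rule, $0<\theta\le1$ and $r\ge1$, the total number $G_\theta$ of $\theta$-inflated rounds satisfies
$$\mathbb E[G_\theta^r\mid\text{rewards of action 1}]^{1/r}\le Cr^2A/\theta^2.$$

*Proof.* Let $F_t$ be the event that $t>576A/\theta^2$, round $t$ is $\theta$-inflated, and $\delta_t(a_t)\le\theta/2$. For such $t$, Equation 4 shows that the actions with gap above $\theta/2$ have total probability at most $1/2$. So $p_t\ge1/2$ in every inflated round after time $576A/\theta^2$.

On $F_t$, the chosen action $a$ is not action 1, and $q_t(a)>\mu_a+\theta/2$. The number of occurrences is therefore at most
$$Q\doteq\sum_{a\ne1}\sum_{n\ge1}\mathbf 1\{x_{a,n}>\mu_a+\theta/2\}.$$
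Hence $G_\theta\le576A/\theta^2+2\sum_{i\le Q+1}\Lambda_i$. Given the reward table, Equation 6 bounds the $r$-norm of this by $576A/\theta^2+4r(Q+1)$. Finally, $Q$ is independent of the rewards of action 1, and
$$\|Q\|_r\le A\sum_{n\ge1}e^{-n\theta^2/(8r)}\le8rA/\theta^2.\qquad\square$$

The next result uses the familiar three-way split of suboptimal choices (Agrawal & Goyal, 2013; Cesa-Bianchi et al., 2017).

*Property* 4.2. Every gap rule satisfies
$$R_T(\mu)\le4\int_0^1\sum_{t\le T}\mathbb P(Z_t>\varepsilon)\,d\varepsilon+57\sqrt{AT}. \tag{8}$$
Moreover, for $0<\varepsilon<\Delta_a/2$,
$$\sum_{t\le T}\mathbb P(a_t=a)\le\sum_{t\le T}\mathbb P(Z_t>\varepsilon)+\frac2{\varepsilon^2}+\sum_{t\le T}\ \sup_{\delta\ge\Delta_a-2\varepsilon}f_t(\delta). \tag{9}$$

*Proof.* Whenever $a$ is taken, either (i) $Z_t>\varepsilon$, (ii) $q_t(a)>\mu_a+\varepsilon$, or (iii) $\delta_t(a)\ge\Delta_a-2\varepsilon$. The expected number of choices of type (ii) is at most $\sum_{n\ge1} e^{-n\varepsilon^2/2}\le2/\varepsilon^2$. This gives Equation 9.

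Actions with $\Delta_a\le\sqrt{A/T}$ contribute at most $\sqrt{AT}$ to the regret in total. For each other action, take $\varepsilon=\Delta_a/4$. Type (ii) then contributes at most $32\sqrt{T/A}$ per action. By Equation 4, type (iii) contributes at most $24\sqrt{T/A}$ per action. A choice of type (i) costs at most $4\min\{Z_t^+,1\}$, whichever action is taken. Summing gives Equation 8. $\square$

### 4.2 Resmax Recovers from Underestimation

Write $H_t\doteq\sum_{s\le t}\eta_s$. The following result says that resmax corrects an error of size $\varepsilon$ once $H_t$ has order $1/\varepsilon$.

*Property* 4.3. For resmax with $\eta_t\le(At)^{-1/2}$ for all $t$, and for $0<\varepsilon\le1$ and $r\ge1$,
$$\mathbb P(Z_t>\varepsilon)\le\Big(\frac{Cr^2}{\varepsilon H_t}\Big)^r.$$

*Proof.* Suppose $Z_t>\varepsilon$. Then $N_s(1)\le L_\varepsilon$ for all $s\le t$. We bound $H_t$ by splitting these rounds into two groups.

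The first group contains the rounds $s\le A/\varepsilon^2$ and the $\varepsilon$-inflated rounds. Any $k$ rounds contribute at most $2\sqrt{k/A}$ to $H_t$, so this group contributes at most $2\sqrt{\varepsilon^{-2}+G_\varepsilon/A}$.

In every other round, $A\eta_s\le\varepsilon$ and Equation 7 holds with $\theta=\varepsilon$. Whether or not action 1 is greedy,
$$\eta_s\le\pi_s(1)\big(A\eta_s+\delta_s(1)\big)\le\pi_s(1)(Z_s^++2\varepsilon).$$
Take $F_s=\{a_s=1\}$, so that $\Lambda_n$ is the sum of $\pi_s(1)$ over rounds with $N_s(1)=n$. We have shown that $Z_t>\varepsilon$ implies
$$H_t\le Y\doteq2\sqrt{\varepsilon^{-2}+G_\varepsilon/A}+\sum_{n\le L_\varepsilon}(z_n^++2\varepsilon)\Lambda_n.$$

By Property 4.1, the first term has $r$-norm at most $Cr/\varepsilon$. For the second, we use Minkowski's inequality, Equation 6, Cauchy–Schwarz and Equation 5, in that order. Its $r$-norm is at most
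$$2r\sum_{n\ge1}\|z_n^++2\varepsilon\|_{2r}\,e^{-n\varepsilon^2/(4r)}\le Cr\sum_{n\ge1}\Big(\sqrt{\frac rn}+\varepsilon\Big)e^{-n\varepsilon^2/(4r)}\le\frac{Cr^2}\varepsilon.$$
Markov's inequality for $Y^r$ completes the proof. $\square$

**Theorem 4.4.** Run resmax with $\eta_1\le A^{-1/2}$ and $\sqrt t\,\eta_t$ nonincreasing. Then
$$W_T\le CT/H_T\quad\text{for every }T.$$
If also $H_T/\log^2T\to\infty$, then on every instance with a unique best action,
$$R_T(\mu)\sim(A-1)H_T,\qquad\text{and so}\qquad\limsup_{T\to\infty}\frac{R_T(\mu)W_T}{AT}\le C.$$

*Proof.* Property 4.3 with $r=2$ gives
$$\int_0^1\mathbb P(Z_t>\varepsilon)\,d\varepsilon\le\int_0^\infty\min\{1,C(\varepsilon H_t)^{-2}\}\,d\varepsilon\le C/H_t.$$
The ratio $H_t/\sum_{s\le t}s^{-1/2}$ is a running weighted average of $\sqrt s\,\eta_s$, so it is nonincreasing. Hence $H_t\ge\frac12\sqrt{t/T}\,H_T$ for $t\le T$, and $\sum_{t\le T}1/H_t\le4T/H_T$. Also $\sqrt{AT}\le2T/H_T$. Equation 8 now gives the first claim.

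For the second claim, fix $\varepsilon$ and take $r=2\log t$ in Property 4.3. This gives $\mathbb P(Z_t>\varepsilon)\le t^{-2}$ for large $t$. By Equation 9, a suboptimal action $a$ is taken at most $H_T/(\Delta_a-2\varepsilon)+O(1)$ times in expectation. Letting $\varepsilon\to0$ yields $\limsup R_T(\mu)/H_T\le A-1$.

Conversely, $W_T=o(T)$, so Property 3.1 gives $q_t\to\mu$. Thus $\pi_t(a)\Delta_a/\eta_t\to1$ almost surely for each suboptimal $a$. Fatou's lemma and summation over $t$ give $\liminf R_T(\mu)/H_T\ge A-1$. $\square$

The schedule $\eta_t=(At)^{-1/2}$ gives $W_T\le C\sqrt{AT}$ at every horizon. For fixed $A$ and $0<\alpha\le1/2$, the schedule $\eta_t=t^{\alpha-1}/\sqrt A$ gives instance regret $\Theta(T^\alpha)$ and worst-case regret $\Theta(T^{1-\alpha})$. A small multiple of $\log^2(t+100)/t$ gives $\Theta(\log^3T)$ and $\Theta(T/\log^3T)$. By Theorem 3.4, no symmetric non-expansive rule improves the order of one of these rates without worsening the other.

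## 5 A Vanishing Expansion Removes the Trade-off

One might suspect that the trade-off arises because the policy cannot see visit counts. We show that it disappears as soon as the operator is allowed to expand slightly.

Given $\kappa_t\ge0$, define
$$g(x)\doteq\frac{\min\{x^2,1\}}{128},\qquad h_t(x)\doteq\frac x{A+t\,g(x)},\qquad \varphi_t(\delta)\doteq\max_{0\le x\le\delta}\Big\{h_t(x)-\frac{\kappa_t}{2A}(\delta-x)\Big\}.$$
*Tapered resmax* gives a non-greedy action with gap $\delta$ the probability $f_t(\delta)\doteq\varphi_t(\delta)/\delta$, and shares the remainder equally among the greedy actions.

Here $h_t$ is the spending on one action under a capped version of the squared-gap resmax considered by Miahi et al. (2023). Inverse squared gaps were also used by Bubeck et al. (2013), with a known optimal mean, and by Seldin & Lugosi (2017), with confidence bounds. The taper $\varphi_t$ limits how fast this spending can fall as the gap grows.

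**Theorem 5.1.**

(a) Suppose a symmetric rule has expansion at most $\kappa_t$, has $W_T=O(\sqrt T)$, and has $R_T(\mu)=o(\sqrt T)$ on every instance with a unique best action. Then $K_T/\sqrt T\to\infty$.

(b) If $\sqrt t\,\kappa_t\to\infty$, then tapered resmax is symmetric, has expansion at most $\kappa_t$, and satisfies
$$W_T\le C\sqrt{AT}\ \text{ for every }T,\qquad\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\le\sum_{a:\Delta_a>0}\frac{512}{\Delta_a}\ \text{ for every }\mu.$$

*Proof.* (a) Let $W_T\le w\sqrt T$. Theorem 3.4 gives $\liminf K_T/\sqrt T\ge cA/(w\Delta_{\max})$. We may choose an instance with $\Delta_{\max}$ as small as we like.

(b) Symmetry is immediate. Since $g$ is nondecreasing, the slope of $h_t$ is at most $1/A$. The definition of $\varphi_t$ then gives
$$-\frac{\kappa_t}{2A}\le\frac{\varphi_t(\delta')-\varphi_t(\delta)}{\delta'-\delta}\le\frac1A\qquad\text{for }\delta'>\delta.$$
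The operator $V_t(q)=\max_bq(b)-\sum_a\varphi_t(\max_bq(b)-q(a))$ is therefore Lipschitz. Following Miahi et al. (2023), we bound the $\ell_1$ norm of its gradient, which exists almost everywhere. The partial derivative for a non-greedy action is $\varphi_t'$ at that action's gap. The partial derivative for the greedy action is one minus the sum of the others, and is nonnegative. The entries sum to one and their negative parts total at most $\kappa_t/2$. So the norm is at most $1+\kappa_t$, which proves the expansion bound.

We have $h_t(x)\le x/A$. The arithmetic–geometric mean inequality gives $h_t(x)\le6\max\{x,1\}/\sqrt{At}$. Both bounds are nondecreasing in $x$, so they also hold for $\varphi_t$. Thus tapered resmax is a gap rule.

Further, $f_t(\delta)\ge1/(A+tg(\delta))$. Appendix B shows that this implies
$$\sum_{t\ge1}\mathbb P(Z_t>\varepsilon)\le CA/\varepsilon^2,\qquad0<\varepsilon\le1. \tag{10}$$
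The integral in Equation 8 is then at most $\int_0^1\min\{T,CA/\varepsilon^2\}\,d\varepsilon\le C\sqrt{AT}$, which proves the worst-case bound.

Finally, fix $d\in(0,1]$ and consider $\delta\ge d$. In the maximum defining $\varphi_t(\delta)$, the terms with $x\le d/2$ are at most $6/\sqrt{At}-\kappa_td/(4A)$. This is negative for large $t$. The remaining terms are at most $\delta/(tg(d/2))$. Hence $\sup_{\delta\ge d}f_t(\delta)\le512/(td^2)$ for large $t$. Substitute this and Equation 10 into Equation 9, with $d=\Delta_a-2\varepsilon$. Dividing by $\log T$, and letting $T\to\infty$ and then $\varepsilon\to0$, gives the last claim. $\square$

When $\sqrt t\,\kappa_t$ is monotone, the conditions $K_T/\sqrt T\to\infty$ and $\sqrt t\,\kappa_t\to\infty$ are equivalent, so the threshold is exact. The expansion needed is also compatible with discounting. For $\gamma\in(0,1)$, the choice $\kappa_t=(1-\gamma)t^{-1/3}$ satisfies part (b) and has $\gamma(1+\kappa_t)<1$. Each $V_t$ therefore still defines a contractive Bellman update in every finite MDP with discount $\gamma$.

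## 6 Conclusion

For fixed schedules of symmetric soft-greedy policies on Gaussian bandits, non-expansion ties the cost of exploring easy instances to the cost of exploring hard ones. Resmax is optimal under this constraint up to an absolute constant, which gives a reason to prefer it to mellowmax beyond its lower run time. The constraint is also stronger than a discounted Bellman update needs, and relaxing it slightly restores logarithmic and minimax regret together.

We have not optimized the constants, and the one in Theorem 3.4 is very small. Finding the exact constant remains open, as does extending the upper bounds to bootstrapped action-values.

## A Other Non-Expansions

### A.1 Does $\varepsilon$-Greedy Attain the Trade-off?

It does not, for the reason behind its familiar $T^{2/3}$ rate. Suppose it explores with probability $\xi_t$ in round $t$ and has $W_T=o(T)$. Fix $\mu$ with a unique best action. Then $R_T(\mu)\ge(\Delta_{\max}/A)\sum_{t\le T}\xi_t$, and $R_T(\mu)\to\infty$ by Property 3.1.

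Each action counted by $D$ in Property 3.3 is taken at least $n$ times while non-greedy. So $\mathbb ED\le\sum_{t\le T}\xi_t/n$, and the property applies with $n=\Theta(R_T(\mu))=o(T)$. It gives $W_T=\Omega(T/\sqrt{R_T(\mu)})$. Hence $R_T(\mu)W_T/T\to\infty$.

### A.2 Does Mellowmax Attain the Trade-off?

The mellowmax policy is $\pi_t(a\mid q)\propto e^{\beta q(a)}$, where $\beta\ge0$ is chosen so that
$$V_t(q)=\omega_t\log\Big(\frac1A\sum_ae^{q(a)/\omega_t}\Big).$$
It is symmetric, and this operator is a non-expansion (Asadi & Littman, 2017).

*Property* A.1. Let $A\ge3$ and let $\omega_t>0$ be nonincreasing. If mellowmax has $W_T=o(T)$, then no instance with a unique best action has $R_T(\mu)=O(T^\alpha)$ with $\alpha<1$.

*Proof.* Suppose one does. A vector in the box of Property 3.2 can have one gap equal to $\rho$ and all others zero. Therefore
$$\bar b_t\ge-\omega_t\log\Big(1-\frac{1-e^{-\rho/\omega_t}}A\Big)\ge\frac{\min\{\omega_t,\rho\}}{2A}.$$
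Property 3.2 and monotonicity give $\omega_t=O(t^{\alpha-1})$. Choose an integer $k$ with $\sum_t\omega_t^k<\infty$.

We now use an unlucky start, as Cesa-Bianchi et al. (2017) did for softmax. Take the instance $(0.6,0.2,0.8,\dots,0.8)$. With positive probability, all running averages of actions 1 and 2 stay within $0.1$ of their means, and the first reward of every other action is below $-k$. Condition on such a reward table.

As long as only actions 1 and 2 are taken, action 1 is greedy, $\delta_t(2)\in[0.2,0.6]$, and $\delta_t(a)\ge k\delta_t(2)$ for $a\ge3$. Since $b_t\le\omega_t\log A$, we have $\pi_t(2)\le5\omega_t\log A$. Since $\pi_t(1)\ge1/A$, every $a\ge3$ has
$$\pi_t(a)\le e^{-\beta\delta_t(a)}\le\Big(\frac{\pi_t(2)}{\pi_t(1)}\Big)^k\le(5A\omega_t\log A)^k.$$
These bounds are summable, and the total probability of the actions $a\ge3$ never exceeds $1-1/A$. With positive probability none of them is ever taken. The regret is then linear, a contradiction. $\square$

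Since $R_T(\mu)\le W_T$, a bound $R_T(\mu)W_T=O(T)$ would imply $R_T(\mu)=O(\sqrt T)$. Under the conditions of Property A.1, mellowmax therefore attains no point of the trade-off.

## B Tapered Resmax Recovers from Underestimation

We prove Equation 10 for any gap rule with $f_t(\delta)\ge1/(A+tg(\delta))$.

Fix $T$ and condition on the rewards of action 1. Let $u_n$ be the conditional expected number of rounds $t\le T$ with $N_t(1)\le n$, so $u_0=0$. Let $v_n$ be the conditional expected number of $n^{-1/2}$-inflated rounds $t\le T$ with $N_t(1)=n$. A round that is $i^{-1/2}$-inflated is also $n^{-1/2}$-inflated for $n\ge i$. Property 4.1 therefore gives
$$\sum_{i\le n}(A+v_i)\le CAn. \tag{11}$$

Set $g_n\doteq g(z_n^++n^{-1/2})$, so that $g_n\le1/128$ and $g_n\le(z_n^2+1/n)/64$. By Equation 7, a round with $N_t(1)=n$ that is not $n^{-1/2}$-inflated has
$$1\le\pi_t(1)(A+tg_n).$$
Sum over these rounds and take conditional expectations, replacing $\pi_t(1)$ by $\mathbf 1\{a_t=1\}$. At most one round with $N_t(1)=n$ selects action 1, and its index equals the number of rounds with $N_t(1)\le n$. Hence
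$$u_n-u_{n-1}\le A+v_n+g_nu_n. \tag{12}$$
Since $(1-g_i)^{-1}\le e^{2g_i}$, iterating gives
$$u_n\le\sum_{j\le n}(A+v_j)\exp\Big(2\sum_{i=j}^ng_i\Big)\le CA\sum_{j\le n}\exp\Big(2\sum_{i=j}^ng_i\Big).$$
The second step is summation by parts with Equation 11, using that the exponentials are nonincreasing in $j$.

We now average over the rewards of action 1. Hardy's inequality states that $\sum_i\big((y_1+\dots+y_i)/i\big)^2\le4\sum_iy_i^2$ for real $y_i$ (Hardy et al., 1934). So $\sum_{i=j}^nz_i^2$ is a quadratic form in independent standard normals with eigenvalues $\lambda_l\in[0,4]$. Its trace is $\sum_{i=j}^n1/i\le\log(en/j)$. Thus
$$\mathbb E\exp\Big(\frac1{16}\sum_{i=j}^nz_i^2\Big)=\prod_l(1-\lambda_l/8)^{-1/2}\le\exp\Big(\frac18\sum_l\lambda_l\Big)\le(en/j)^{1/8}.$$
It follows that $\mathbb E\exp(4\sum_{i=j}^ng_i)\le(en/j)^{3/16}$, and so
$$\|u_n\|_2\le CA\sum_{j\le n}(en/j)^{3/32}\le CAn.$$
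Cauchy–Schwarz also gives
$$\|g_n\mathbf 1\{z_n>\varepsilon\}\|_2\le\|g_n\|_4\,\mathbb P(z_n>\varepsilon)^{1/4}\le\frac Cn\,e^{-n\varepsilon^2/8}.$$
Combining these two bounds with Equations 5, 11 and 12,
$$\sum_{t\le T}\mathbb P(Z_t>\varepsilon)=\mathbb E\sum_{n\ge1}\mathbf 1\{z_n>\varepsilon\}(u_n-u_{n-1})\le CA\,\mathbb EL_\varepsilon+CA\sum_{n\ge1}e^{-n\varepsilon^2/8}\le\frac{CA}{\varepsilon^2}.$$
Letting $T\to\infty$ proves Equation 10. $\square$
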